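# A Small Coreset from Every Deterministic One-Pass Streaming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider problems whose input is a multiset, presented in arbitrary order as an insertion-only stream. Coresets are a standard tool for solving such problems in small space, and we prove an implication in the other direction. Suppose that a deterministic one-pass algorithm solves the problem with $s$ bits of memory, where $s$ is at least logarithmic in the stream length. Then every input of $n$ items has a reweighted subset of $O(s\log(2+n/s))$ items such that, whatever is later added to both, the subset and the input have an acceptable answer in common. The problem may be any estimation, search or promise problem that ignores the order of the items, and the approximation factor is preserved exactly. The same holds for randomized algorithms that remain correct against a computationally unbounded adversary who sees their memory. The result is existential, and its size bound is optimal up to a constant factor when $2\log n+48\le s\le n$.

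As an application, we show that the Misra–Gries summary is optimal among all these algorithms for estimating any Schur-convex or Schur-concave function of the item frequencies, provided the universe is at least as large as the stream. It achieves the same error, with a loss of logarithmic factors in space.

## 1 Introduction

A *multiset problem* consists of a finite universe $U$, a length bound $N$, and a nonempty set $\mathrm{Ans}(X)$ of acceptable answers for each multiset $X$ of at most $N$ items of $U$. We write $|X|$ for the number of items counted with multiplicity, and $X+B$ for the multiset sum. Three kinds of examples are worth keeping in mind:

1. *Estimation.* For a function $f\ge 0$ and a factor $\alpha\ge1$, a number $v$ is acceptable if $v\le f(X)\le\alpha v$.
2. *Summaries for shape fitting.* Here $U\subset\mathbb R^d$, $\mathcal F$ is a family of shapes, and $\mathrm{cost}(X,F)\ge0$ measures how well $F$ fits $X$. A function $g$ on $\mathcal F$ is acceptable if $g(F)\le\mathrm{cost}(X,F)\le\alpha g(F)$ for every $F$. The cost may be the sum of the distances to $F$ (the $L_1$ case) or their maximum (the $L_\infty$ case). It may also discard outliers or impose capacities.
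3. *Search and promise problems.* An acceptable answer may be a nearly optimal shape or a large matching. On an input that violates a promise, every answer is acceptable.

Call $Z$ a *reweighting* of a multiset $P$ if $|Z|=|P|$ and every item of $Z$ occurs in $P$. Equivalently, $Z$ is a subset of $P$ with positive integer weights that sum to $|P|$. Its *size* is its number of distinct items. A reweighting $Z$ is a *coreset* for $P$ if

$$\mathrm{Ans}(P+B)\cap\mathrm{Ans}(Z+B)\neq\emptyset\quad\text{for every multiset } B \text{ with } |P|+|B|\le N. \tag{1.1}$$

For estimation, (1.1) says that $f(Z+B)$ and $f(P+B)$ are within a factor $\alpha$ of each other. For shape fitting, it says this of the cost of every shape, which is the usual guarantee. For a search problem, it says that some answer serves both inputs, though not that every answer for one serves the other.

We study algorithms that read the items once, in any order. A randomized algorithm is *robust* if it answers acceptably with probability at least $2/3$ even when the stream is chosen by a computationally unbounded adversary who watches its memory. Every correct deterministic algorithm is robust. Section 2 gives the formal model.

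**1.1 Previous Work.** The merge-and-reduce method [5, 1, 12] turns coresets for shape fitting into streaming algorithms, and it also works against adaptive adversaries [7]. A small summary need not be a weighted subset, however. Har-Peled [11] found a compact representation for $L_1$ circle fitting and asked whether a true coreset exists. Varadarajan and Xiao [20] constructed one. They peel the input into $L_\infty$ coresets, use the layers to bound sensitivities, and then sample. They also observe that their coresets give streaming algorithms. Their work suggests the question addressed here: when does the existence of a compact representation, of any form, force the existence of a coreset?

For streams with deletions there is a general structure theory. Ganguly [9] and Li, Nguyen and Woodruff [17] showed that algorithms which work on sufficiently long streams can be replaced by linear sketches. Kallaugher and Price [13] proved further equivalences, as well as separations for restricted streams. These reductions use deletions.

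Without deletions, the connections we know of concern particular families of problems. Goel, Kapralov and Khanna [10] relate one-way communication for matchings to sparse subgraphs. Wei and Yi [21] relate the space needed for approximate range counting to discrepancy. Brakensiek and Guruswami [6] determine the sparsifier size for sums of Boolean functions, up to polylogarithmic factors and the dependence on the error.

There is also a simple general approach, modeled on Beck's partial coloring argument [4]. One finds two parts of the input that drive a deterministic algorithm to the same state, and substitutes one for the other to remove a constant fraction of the distinct items. The input must be reordered before the next substitution, so each substitution can cost a factor $\alpha$. The resulting factor $\alpha^{O(\log n)}$ is of little use when $\alpha$ is a constant. For search and promise problems, the guarantees of successive substitutions need not compose at all.

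The closest work in technique is that of Chakrabarti and Kale [8]. They show that a deterministic algorithm with little memory confuses many copies of one set with a sequence of sets whose union is large. This gives lower bounds for frequency moments at large approximation factors; see also [14] for heavy hitters. Their argument does not control exactly which items occur in the second stream, or how often. A coreset requires that stream to be exactly the prescribed multiset.

Adversaries who see the memory were introduced by Ajtai et al. [2] as the *white-box* model. They obtain lower bounds from deterministic two-player communication, and show that this reduction does not extend in general to many players.

**1.2 Our Results and Techniques.** Our main result, Theorem 3.2, applies to every multiset problem. If a robust one-pass algorithm solves the problem with $s\ge\log(N+1)$ bits, then every input of $n$ items has a coreset of size $O(s\log(2+n/s))$. No additivity, convexity or bound on dimension is assumed. The theorem asserts that the coreset exists; it does not give an efficient construction.

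Behind this is a statement about memory alone. For every deterministic algorithm with this much memory and every multiset $P$, some ordering of $P$ and some ordering of a small reweighting of $P$ lead to *exactly the same state*. For a randomized algorithm, two adversaries produce the same distribution on states. Since the equality is exact, no error accumulates in the construction.

We build the two streams together. The first never repeats an element of $P$, and the second reuses a small random sample $A$. We append to both streams the elements of $A$ that the first does not yet contain. We then redraw the *entire past* of the first stream from its conditional distribution given the current state. The state holds too little information to determine $A$, so the new past misses most of $A$, and these elements can be appended again. In this way one sample accounts for a constant fraction of $P$. We peel off that fraction and repeat.

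Exchanging inputs that produce the same message is the familiar cut-and-paste principle of communication complexity (see [3, 8]). Peeling in layers appears in [20] and in successive sampling [18]. The new ingredient is the repeated redrawing of the past, which lets one sample be reused while the other stream stays free of repetitions.

The factor $\log(2+n/s)$ is necessary. For $2\log n+48\le s\le n$, Theorem 4.1 gives a promise problem with a deterministic $s$-bit algorithm and an input whose coresets all have size $\Omega(s\log(2+n/s))$. We also show that the main theorem fails for ordinary randomized algorithms, for two-pass algorithms, and for summaries computed offline.

Finally, we consider Schur-convex and Schur-concave functions of the frequencies, such as frequency moments, entropy and symmetric norms. When $|U|\ge N$, any additive or multiplicative guarantee achieved by a robust algorithm with $s\ge\log(N+1)$ bits is also achieved from $O(s\log(2+N/s))$ Misra–Gries counters (Theorem 5.1).

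**Organization of the article.** Section 2 describes the model and proves two lemmas. Section 3 proves the main theorem. Section 4 gives the matching lower bound and examines the hypotheses. Section 5 treats frequency statistics.

## 2 Preliminaries: Adversaries and Resampling

Logarithms are to base 2 unless written $\ln$. A *word* is a finite sequence of items, and $Xu$ denotes the concatenation of words $X$ and $u$.

An *$s$-bit algorithm* has at most $2^s$ states, one of which is initial. On reading an item, it moves to a state drawn from a distribution that depends on the current state, the item, and the position in the stream. When the stream ends, it draws an answer from a distribution that depends on the state and the position. Coins that it wants to reuse must be stored in the state. Computation time is unrestricted. We assume throughout that $s$ is an integer and

$$s\ge\log(N+1).$$

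An *adversary* sees the state after every item and then supplies another item or stops. It may use private randomness and everything it has seen, and it supplies at most $N$ items. The algorithm is robust if, against every adversary, its answer is acceptable with probability at least $2/3$.

A random pair $(X,q)$ of a word and a state is *attainable* if, for some adversary, the word supplied and the final state have the same joint distribution as $(X,q)$. Attainability depends only on this distribution. For a deterministic algorithm, it means that $q$ is the state reached on $X$. We use the same notion for runs that start from any specified state and position.

LEMMA 2.1. *Let $(X,q)$ be attainable. Let $\Sigma$ be a random adversary that takes finitely many values and is correlated with $(X,q)$ in any way. Let $\Sigma$ continue the run from state $q$ and position $|X|$ with fresh coins, supplying a word $u$ with $|Xu|\le N$ and ending in state $q'$. Then $(Xu,q')$ is attainable.*

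*Proof.* An adversary first produces $(X,q)$. It knows both $X$ and $q$, so it can privately sample $\Sigma$ from its conditional distribution given this pair. It then follows $\Sigma$. The rest of the run depends on the past only through $\Sigma$, $q$ and $|X|$, so the outcome has the required distribution. □

In particular, we may append a random word that has any correlation with the past. The next lemma says that a short description of a random set does not determine most of its elements.

LEMMA 2.2. *Let $m$ be even, and let $A$ be a uniformly random $m$-subset of a set $G$ of size $16m$. Let $M$ be a random variable, jointly distributed with $A$, that takes at most $R$ values. Suppose that, given $M$, the set $A'$ is an independent copy of $A$. Then*

$$\Pr\big(|A\cap A'|\ge m/2\big)\le R\,2^{-m}.$$

*Proof.* A uniform $m$-subset of $G$ contains a given set of $m/2$ elements with probability at most $16^{-m/2}$. Hence, for a fixed $m$-set $a$, the fraction of $m$-sets that meet $a$ in at least $m/2$ elements is at most $2^m16^{-m/2}=2^{-m}$.

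Let $\mu$ be a value of $M$ with positive probability. For every $m$-set $a'$,

$$\Pr(A'=a'\mid M=\mu,\ A=a)=\Pr(A=a'\mid M=\mu)\le\frac{\Pr(A=a')}{\Pr(M=\mu)}.$$

It follows that $\Pr(|A\cap A'|\ge m/2\mid M=\mu)\le 2^{-m}/\Pr(M=\mu)$. Multiply by $\Pr(M=\mu)$ and sum over $\mu$. □

## 3 Streaming Algorithms to Coresets

Put $m=6s$ and

$$K(s,n)=m\Big(17+62\max\Big\{0,\ \ln\frac{n}{16m}\Big\}\Big)=O\big(s\log(2+n/s)\big).$$

The following theorem does not assume that the algorithm solves any problem.

THEOREM 3.1. *For every $s$-bit algorithm with $s\ge\log(N+1)$ and every multiset $P$ of $n\le N$ items, there is a random triple $(T,W,q)$ such that*

*(a) $T$ is an ordering of $P$, and $W$ is an ordering of a reweighting of $P$;*

*(b) both $(T,q)$ and $(W,q)$ are attainable;*

*(c) with probability at least $1-2^{-2s}$, the word $W$ has at most $K(s,n)$ distinct items.*

*In particular, if the algorithm is deterministic, some ordering of $P$ and some ordering of a reweighting of size at most $K(s,n)$ lead to the same state.*

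We deduce the existence of coresets now, and prove Theorem 3.1 in Sections 3.1 and 3.2.

THEOREM 3.2. *Suppose that a multiset problem is solved by a robust one-pass algorithm with $s\ge\log(N+1)$ bits. Then every multiset $P$ of $n\le N$ items has a coreset of size at most $K(s,n)=O(s\log(2+n/s))$.*

*Proof.* Take $(T,W,q)$ from Theorem 3.1, and let $Z$ be the multiset of items in $W$. If $Z$ is not a coreset for $P$, choose a multiset $B=B(Z)$ that violates (1.1). Otherwise let $B$ be empty.

Continue the run from state $q$ and position $n$ on a fixed ordering of $B$, and let $a$ be the answer. By Lemma 2.1, the final state forms an attainable pair with $T$ followed by $B$, and also with $W$ followed by $B$. Robustness gives

$$\Pr\big(a\notin\mathrm{Ans}(P+B)\big)\le\tfrac13,\qquad \Pr\big(a\notin\mathrm{Ans}(Z+B)\big)\le\tfrac13 .$$

Whenever $Z$ is not a coreset, at least one of these two events occurs. So $Z$ is a coreset with probability at least $1/3$. Its size exceeds $K(s,n)$ with probability at most $2^{-2s}\le1/4$. Some outcome is therefore a coreset of the required size. □

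For a deterministic algorithm, the common answer in (1.1) is obtained by running the algorithm on $W$ followed by $B$. For shape fitting, the theorem reads as follows.

COROLLARY 3.1. *Let $\mathrm{cost}(X,F)\ge0$ be any function of a multiset and a shape. Suppose that a robust one-pass algorithm with $s\ge\log(N+1)$ bits returns a function $g$ with $g(F)\le\mathrm{cost}(X,F)\le\alpha g(F)$ for all $F\in\mathcal F$. Then every multiset $P$ of $n\le N$ points has a reweighting $Z$ of size $O(s\log(2+n/s))$ such that*

$$\alpha^{-1}\,\mathrm{cost}(P+B,F)\le\mathrm{cost}(Z+B,F)\le\alpha\,\mathrm{cost}(P+B,F)$$

*for all $F\in\mathcal F$ and all $B$ with $|B|\le N-n$.*

With $\alpha=1+\varepsilon$ and the sum or maximum of distances as the cost, $Z$ is an $L_1$ or $L_\infty$ $\varepsilon$-coreset in the sense of [20].

**3.1 One Sample Replaces a Constant Fraction.** Give the $n$ occurrences of items in $P$ distinct labels, and call the labeled occurrences *elements*. The adversaries keep track of the labels, while the algorithm sees only the underlying items. In set operations, a word stands for the set of its elements.

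LEMMA 3.1. *Start the algorithm from any state at position $\ell$. Let $Q$ be a set of $r$ elements, where $16m\le r\le N-\ell$. There is a random triple $(T,W,q)$ such that*

*(a) $T$ and $W$ are nonempty words over $Q$ of equal length, $T$ repeats no element, and $W$ has at most $m$ distinct elements;*

*(b) both $(T,q)$ and $(W,q)$ are attainable from the given start;*

*(c) $|T|\ge r/62$ with probability at least $1-2^{-3s}$.*

*Proof.* Let $h=\lfloor (r-m)/(15m)\rfloor$. Then $h\ge1$ and $r<15mh+16m\le31mh$. Choose uniformly at random a sequence of pairwise disjoint subsets

$$A,D_1,\dots,D_h\subseteq Q,\qquad |A|=m,\quad |D_t|=15m .$$

These sets are never changed. For $t=0,\dots,h$ we construct a triple $(T_t,W_t,q_t)$, jointly distributed with them, that satisfies three invariants:

1. $W_t$ is a word over $A$, and $|W_t|=|T_t|$.
2. $T_t$ is a word over $Q$ that repeats no element and avoids $D_{t+1}\cup\dots\cup D_h$.
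3. Both $(T_t,q_t)$ and $(W_t,q_t)$ are attainable.

The words $T_0$ and $W_0$ are empty, and $q_0$ is the starting state. Step $t\ge1$ has two parts.

**Extending both words.** Let $u_t$ list the elements of $A\setminus T_{t-1}$ in a fixed order. Run the algorithm on $u_t$ with fresh coins, from state $q_{t-1}$ and position $\ell+|T_{t-1}|=\ell+|W_{t-1}|$. Let $q_t$ be the resulting state, and set

$$T'=T_{t-1}u_t,\qquad W_t=W_{t-1}u_t .$$

By Lemma 2.1, both $(T',q_t)$ and $(W_t,q_t)$ are attainable. The word $T'$ repeats no element, contains all of $A$, and avoids $D_t\cup\dots\cup D_h$. With $G=A\cup D_t$, we therefore have

$$T'\cap G=A. \tag{3.1}$$

**Redrawing the past.** Define

$$Y_0=(G,D_{t+1},\dots,D_h),\qquad M=(q_t,|T'|),\qquad Y=(Y_0,M).$$

Draw $T_t$ from the conditional distribution of $T'$ given $Y$. Given $Y$, this draw is independent of everything constructed so far.

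The pairs $(T_t,Y)$ and $(T',Y)$ have the same distribution. Since $Y$ includes the length $|T'|$, invariant 1 holds. Since $Y$ includes $D_{t+1},\dots,D_h$, invariant 2 holds. Since $Y$ includes $q_t$, the pair $(T_t,q_t)$ has the distribution of $(T',q_t)$, and invariant 3 holds. This completes step $t$.

We next bound the overlap of $T_t$ with $A$. Let $A'=T_t\cap G$. By (3.1), given $Y$, the set $A'$ is an independent copy of $A$. Given $Y_0$ alone, $A$ is a uniform $m$-subset of the $16m$-element set $G$, by the initial choice of the sets. The variable $M$ takes at most $2^s(N+1)\le2^{2s}$ values. Moreover, $A\cap T_t=A\cap A'$ because $A\subseteq G$. Applying Lemma 2.2 conditionally on each value of $Y_0$, we get

$$\Pr\big(|A\cap T_t|\ge m/2\big)\le2^{2s-m}=2^{-4s}. \tag{3.2}$$

Take $(T,W,q)=(T_h,W_h,q_h)$. The invariants and $|u_1|=m$ give (a) and (b). Since $h\le N<2^s$, with probability at least $1-2^{-3s}$ none of the events in (3.2) occurs. In that case every $u_t$ has length at least $m/2$, and

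$$|T|=|W|=\sum_{t=1}^h|u_t|\ge \frac{hm}{2}\ge\frac r{62}.$$

This proves (c). □

**3.2 Peeling.** We now prove Theorem 3.1. We maintain a random triple $(T,W,q)$ in which $T$ and $W$ are words of equal length over the elements of $P$, the word $T$ repeats no element, and both $(T,q)$ and $(W,q)$ are attainable. Initially the words are empty and $q$ is the initial state.

Let $Q$ be the set of elements not in $T$. If $|Q|\ge16m$, perform a *round*: draw $(T^*,W^*,q^*)$ from Lemma 3.1 for the set $Q$, the state $q$ and the position $|T|$, and replace the triple by $(TT^*,WW^*,q^*)$.

Given the old triple, $(T^*,q^*)$ has the distribution produced by an adversary that is determined by $q$ and $Q$. The same holds for $(W^*,q^*)$, with a different adversary. By Lemma 2.1, both new pairs are attainable.

Each round lengthens $T$, so after at most $n$ rounds we have $|Q|<16m$. We then append the elements of $Q$ to both words and run the algorithm on them. Now $T$ is an ordering of $P$, and (a) and (b) hold.

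Given the past, a round fails to remove a $1/62$ fraction of $Q$ with probability at most $2^{-3s}$. Hence, with probability at least $1-2^{-2s}$, no round fails. In that case round $j$ takes place only if

$$16m\le n\,(61/62)^{j-1}\le n\,e^{-(j-1)/62},$$

that is, only if $j\le1+62\ln(n/(16m))$. Each round adds at most $m$ distinct elements to $W$, and the final step adds fewer than $16m$. The total is at most $K(s,n)$, which proves (c). □

## 4 Optimality of the Bound

One might expect $s$ bits to require only $O(s)$ items. In fact an algorithm can reuse its memory to verify that it has seen many more distinct items than that.

THEOREM 4.1. *Let $2\log n+48\le s\le n$. There is a promise problem with $U=\{1,\dots,n\}$ and $N=n$ that has a deterministic one-pass $s$-bit algorithm, and for which every coreset of $P=U$ has size $\Omega(s\log(2+n/s))$.*

*Proof.* Let $n_0$ be the largest power of two that is at most $n$, and let $g$ be the largest power of two that is at most $s/40$. Put $L=\lfloor\log_8(n_0/g)\rfloor$. Then $L\ge1$ and $gL=\Omega(s\log(2+n/s))$.

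We give an algorithm that accepts every ordering of $U$ and rejects every stream with fewer than $gL$ distinct items. The promise problem is to distinguish these two cases. Taking $B$ empty in (1.1) then shows that every coreset of $U$ has size at least $gL$.

Regard $1,\dots,n_0$ as the leaves of a complete binary tree, and ignore the other items. The algorithm works in phases $i=0,\dots,L-1$. At the start of phase $i$ it holds $g$ *live* nodes of depth $\log g+3i$, with two properties:

1. No leaf below a live node has been read.
2. The smallest subtree connecting the live nodes has at most $6g$ edges.

Initially all nodes of depth $\log g$ are live, and their connecting subtree has $2g-2$ edges.

During a phase, the algorithm watches the $8g$ nodes that lie three levels below the live nodes. It marks a watched node when it reads a leaf in that node's subtree. The phase ends when $g$ nodes are marked. The algorithm then lists the $7g$ unmarked watched nodes from left to right and cuts the list into seven runs of $g$ nodes.

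The subtree connecting all watched nodes has at most $6g+14g=20g$ edges. An edge belongs to the connecting subtree of a run exactly when it separates two nodes of that run. The watched nodes below an edge are consecutive, so this happens for at most two runs. Some run therefore has a connecting subtree with at most $40g/7\le6g$ edges. The first such run becomes the new set of live nodes, and both properties are restored. After $L$ phases the algorithm enters a permanent accepting state. It rejects if the stream ends earlier.

On an ordering of $U$, every phase ends, because all leaves below the live nodes are still to come. On any stream, each mark is caused by an item that has not been read before. So acceptance implies at least $gL$ distinct items.

It remains to count the memory. The connecting subtree is described by its top node and by two bits for each of its at most $6g+1$ nodes, listed in preorder, saying which children are present. This determines the live nodes and the phase. With $8g$ bits for the marks and one for acceptance, the total is at most $20g+\log n+4\le s$. □

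**4.1 The Role of the Hypotheses.** Write $F_0(X)$ for the number of distinct items in $X$. For the problem of estimating $F_0$ with $\alpha=2$, every coreset of $n$ distinct items has size at least $n/2$.

**Ordinary randomized algorithms.** If the stream is fixed in advance, this problem can be solved with $O(\log|U|)$ bits [15]. So robustness cannot be dropped from Theorem 3.2.

**Offline summaries.** The number $F_0(P)$ takes $O(\log n)$ bits. For any $B$, it yields the acceptable answer $\max\{F_0(P),F_0(B)\}$ for $P+B$. So a deterministic summary that is valid for every continuation does not suffice for general multiset problems.

**Two passes.** Let $n=g^3$, and split $\{1,\dots,n\}$ into $g$ groups of $g^2$ items. In the first pass, count the occurrences of each unserved group since the last cut. When a count reaches $g$, cut the stream, assign the segment just ended to that group, declare the group served, and reset the counts. On an ordering of the universe every group is served, since a group loses at most $(g-1)^2$ items to the segments of other groups before its turn.

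In the second pass, check that in each segment the $g$ occurrences of the assigned group are distinct. Accept if all groups were served and all checks succeed. This uses $O(g\log g)$ bits, accepts every ordering of the universe, and rejects every stream with fewer than $g^2$ distinct items. The corresponding promise problem needs coresets of size $g^2$, whereas the bound of Theorem 3.2 would be $O(g\log^2 g)$.

## 5 Frequency Statistics

In this section we identify a multiset with its frequency vector $x\in\mathbb Z_{\ge0}^U$. Let $S_j(x)$ be the sum of the $j$ largest entries of $x$. For vectors with equal sums, write $x\preceq y$ if $S_j(x)\le S_j(y)$ for all $j$. A function is *Schur-convex* if it is nondecreasing in this order, and *Schur-concave* if it is nonincreasing. Every symmetric norm, every moment $F_p(x)=\sum_{i:x_i>0}x_i^p$ with $p\ge0$, and the empirical entropy is of one of these two types.

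Call a problem *order-convex* if

$$x\preceq y\preceq z\quad\text{implies}\quad \mathrm{Ans}(x)\cap\mathrm{Ans}(z)\subseteq\mathrm{Ans}(y).$$

Estimating a Schur-convex or Schur-concave function, with any prescribed additive or multiplicative error, is order-convex.

The Misra–Gries summary [19] with $k$ counters keeps a vector $c$ with at most $k$ nonzero entries. On item $i$, it increments $c_i$ if $c_i>0$ or if fewer than $k$ entries are nonzero. Otherwise it discards the item and decrements every nonzero entry. Each decrement step removes one occurrence each of $k+1$ different items. So after a stream with frequency vector $x$ that caused $D$ decrement steps,

$$0\le x_i-c_i\le D\ \text{ for all } i,\qquad \sum_i(x_i-c_i)=(k+1)D. \tag{5.1}$$

THEOREM 5.1. *Let $|U|\ge N$, and suppose that an order-convex problem is solved by a robust one-pass algorithm with $s\ge\log(N+1)$ bits. Let $K=\lfloor K(s,N)\rfloor$. Then an acceptable answer is determined by the stream length and the Misra–Gries summary with $k=2K$ counters. In particular, this summary solves the problem deterministically with $O(s\log(2+N/s)\log|U|)$ bits.*

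*Proof.* Fix a length $n\le N$ and a counter vector $c$ that arises from some stream of that length. By (5.1), they determine $D$. We find one answer that is acceptable for every $x$ satisfying (5.1). If $D=0$, then $x=c$ and there is nothing to prove. Assume $D\ge1$.

Let $t$ be the number of nonzero entries of $c$, and obtain $c'$ by subtracting one from each of them. Put $n'=(k+1)D+t$, so that $n'+\sum_i c'_i=n$. Let $P$ consist of $n'$ distinct items. By Theorem 3.2, $P$ has a coreset with frequency vector $z$ and at most $K$ nonzero entries.

Number the items of $P$ so that $z$ is nonincreasing. Let $b$ place the nonzero entries of $c'$, in nonincreasing order, on the first items of $P$. By (1.1), some answer is acceptable for both $\mathbf 1_P+b$ and $z+b$. Neither vector depends on $x$, so by order-convexity it suffices to prove

$$\mathbf 1_P+b\ \preceq\ x\ \preceq\ z+b .$$

The nonzero entries of $\mathbf 1_P+b$ are those of $c$, together with $(k+1)D$ ones. For $j\le t$, we thus have $S_j(\mathbf 1_P+b)=S_j(c)\le S_j(x)$. Beyond $j=t$, each further entry adds exactly one to the left side until it reaches $n$. It adds at least one to $S_j(x)$ until that reaches $n$. This proves the first relation.

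For the second, let $y=x-c'$. Its entries are nonnegative, sum to $n'$, and are at most $D+1\le2D\le n'/K$. The vector $z$ has the same sum and at most $K$ nonzero entries. Hence

$$S_j(y)\le n'\min\{1,\,j/K\}\le S_j(z).$$

Since $b$ and $z$ are sorted in the same order,

$$S_j(x)\le S_j(c')+S_j(y)\le S_j(b)+S_j(z)=S_j(z+b).$$

This proves the second relation. □

For frequency moments we can make the space bound explicit.

COROLLARY 5.1. *Let $|U|\ge N$, $p\ge0$, $p\ne1$, $\alpha\ge1$, and $\beta=\alpha^{1/|p-1|}$. A robust one-pass algorithm with $s\ge\log(N+1)$ bits that estimates $F_p$ within a factor $\alpha$ has*

$$s=\Omega\Big(\frac{N}{\beta\log(2\beta)}\Big).$$

*For $p>1$, the factor $\alpha$ is achieved with $\lceil 2N/\beta\rceil$ Misra–Gries counters.*

*Proof.* Let $P$ consist of $N$ distinct items, so that $F_p(P)=N$, and let $Z$ be a coreset of size $\kappa$. By Jensen's inequality, $F_p(Z)\ge N(N/\kappa)^{p-1}$ if $p>1$, and $F_p(Z)\le N(\kappa/N)^{1-p}$ if $p<1$. In both cases $\kappa\ge N/\beta$. Theorem 3.2 gives $s\log(2+N/s)=\Omega(N/\beta)$, and hence $N/s=O(\beta\log(2\beta))$.

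For the upper bound, return $v=\sum_i c_i^p+(k+1)D$. This is exact if $D=0$. Otherwise (5.1) gives

$$v\le F_p(x)\le2^{p-1}\Big(\sum_i c_i^p+D^{p-1}(k+1)D\Big)\le(2D)^{p-1}v,$$

and $2D\le2N/(k+1)\le\beta$. □

For deterministic algorithms and $p<1$, Chakrabarti and Kale [8] already have this lower bound without the logarithm. For $p>1$ their bound is roughly $N/\alpha^{p/(p-1)}$, while Corollary 5.1 shows that the correct exponent of $\alpha$ for one pass is $1/(p-1)$. The white-box lower bounds for $F_p$ in [2] hold for a particular constant factor depending on $p$.

## 6 Conclusions

We close with some limitations of these results and the questions they leave.

- The coreset is supported on uniform samples from a nested sequence of subsets of the input, together with the last subset. The subsets and the weights come from conditional distributions that may be hard to sample. It would be useful to identify classes of algorithms for which the construction is efficient. For the same reason, our theorem does not cover algorithms that are robust only against computationally bounded adversaries.

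- The ordering in Theorem 3.1 cannot be prescribed, since $O(\log n)$ bits suffice to recognize the stream $1,2,\dots,n$. We have not shown that the coreset can itself be maintained in one pass with the same guarantee, and we do not know whether it always can.

- Coresets in the sense of (1.1) are necessary for robust streaming but are not sufficient at the same approximation factor. Finding a $2/3$-approximate bipartite matching admits coresets of size linear in the number of vertices [10], while one-pass algorithms with near-linear space cannot beat $1-1/e$ [16]. Is there a stronger notion of coreset that characterizes one-pass space?

- With two passes, the coreset size can be nearly quadratic in the space. Does every deterministic algorithm with a constant number of passes give a reweighting of size $(s\log n)^{O(1)}$ that satisfies (1.1) for empty $B$?
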